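# Undersmoothing by GCV and Robust GCV: Exact Exponents and Their Optimality for Spline Smoothing with Normal Errors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Generalized cross-validation (GCV) sometimes selects far too many degrees of freedom. We find the exact exponential rate of this event for GCV, robust GCV (RGCV) and modified GCV, and show that it cannot be improved without a loss of accuracy. The results assume normal errors and a regular design. They concern levels $d\to\infty$, $d=o(n)$, at which the squared bias is at most of the order of the variance. When the bias is negligible, the probability of selecting at least $d$ degrees of freedom is $\exp\{-\mathcal Ed+o(d)\}$, for an explicit constant $\mathcal E$ that does not depend on the curve. For cubic splines, $\mathcal E\approx0.13$ for GCV and $\mathcal E\approx0.86$ for RGCV with parameter $0.3$. Any selector with a better exponent than one of these criteria has, at nearby curves, a prediction error that exceeds that criterion's by a constant factor. For the Sobolev risk, under the corresponding condition on the bias, no selector with a positive exponent is asymptotically optimal at all nearby curves.

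*Key words:* Bahadur efficiency, generalized cross-validation, large deviations, nonparametric regression, Sobolev error, spline smoothing

*Running headline:* Undersmoothing exponents of GCV criteria

## 1 Introduction

Suppose that a curve $f$ is to be estimated from observations

$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\cdots<x_n\le1,$$

where the errors are independent with mean 0 and variance $\sigma^2$. The smoothing spline $f_\lambda$ of degree $2m-1$ minimizes

$$n^{-1}\sum_{i=1}^n(y_i-\phi(x_i))^2+\lambda\int_0^1(\phi^{(m)}(x))^2dx$$

over $\phi$ in the Sobolev space $\mathcal W=\mathcal W^{m,2}[0,1]$. Write $\boldsymbol f_\lambda=A(\lambda)\boldsymbol y$ for the fitted values, $df(\lambda)=\mathrm{tr}A(\lambda)$ for the degrees of freedom and $T(\lambda)=n^{-1}\|\boldsymbol f_\lambda-\boldsymbol f\|^2$ for the prediction error.

The GCV estimate of $\lambda$ (Craven & Wahba, 1979) minimizes

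$$V(\lambda)=\frac{n^{-1}\|(I-A(\lambda))\boldsymbol y\|^2}{[1-df(\lambda)/n]^2}.$$

Under mild conditions it is asymptotically optimal, meaning that its prediction error divided by $\inf T$ tends to 1 in probability (Li, 1986). Nevertheless, it is well known to produce a very rough fit from time to time. More stable alternatives include generalized maximum likelihood (Wahba, 1985), the extended exponential criterion (Kou & Efron, 2002) and bagging (Hall & Robinson, 2009). Two others stay close to GCV. They are RGCV (Robinson & Moyeed, 1989; Lukas, 2006) and modified GCV (Cummins *et al.*, 2001; Kim & Gu, 2004), which minimize

$$\overline V(\lambda)=[\gamma+(1-\gamma)n^{-1}\mathrm{tr}A^2(\lambda)]V(\lambda)\quad\text{and}\quad V_\rho(\lambda)=\frac{n^{-1}\|(I-A(\lambda))\boldsymbol y\|^2}{[1-\rho\,df(\lambda)/n]^2},$$

respectively. Here $0<\gamma\le1$ and $\rho\ge1$, and the value 1 gives GCV.

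Lukas *et al.* (2012) computed the asymptotic inefficiency of these two criteria, for the prediction error and for a Sobolev error, when the bias follows a power law. They assessed stability indirectly, through an Edgeworth approximation to the probability of the reversal region of Efron (2001). Their work leads to two questions. How often does each criterion actually undersmooth? And could some other selector, of any form, be equally accurate and undersmooth less often?

On the first question, Wahba & Wang (1995) gave an exponentially small upper bound for the probability that $V$ has a minimum at $\lambda=0$. Kneip (1994) proved exponential inequalities, with unspecified constants, for the related $C_p$ criterion, and Kou (2004) gave a normal approximation to the reversal probability. For nested regression models, $C_p$ reduces to a random walk and the law of overfitting is known (Woodroofe, 1982), but splines do not have this structure.

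On the second question, Hall & Johnstone (1992) obtained efficiency bounds on the scale of the typical fluctuations of a selector. Loader (1999) argued that the variability of cross-validation reflects real uncertainty, and that more stable selectors pay for it by missing features in difficult problems. Our results give a precise form to this view.

In section 2, we determine $\log P(df(\hat\lambda)\ge d)$ up to $o(d)$ for the three criteria, with no artificial lower bound on $\lambda$. We assume normal errors, a regular design, $d\to\infty$ and $d=o(n)$. The only condition on $f$ is that, with $d$ degrees of freedom, the squared bias is at most of the order of the variance. For severe undersmoothing, the exponent reduces to an explicit maximum over two numbers.

In section 3, we show under the same assumptions that these exponents are optimal. A selector that improves the exponent of one of the criteria is less accurate than that criterion at nearby curves. In particular, GCV has the best exponent among all selectors that are asymptotically optimal in a locally uniform sense. The reason is that the exponential tilt of the data that makes GCV undersmooth is exactly the law of data from a rougher random curve, observed with the same noise level.

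In section 4, we show that the Sobolev risk behaves differently. Under a corresponding bias condition, locally uniform asymptotic optimality for this risk forces the exponent to be 0.

The lower bounds use the change of measure of Bahadur (1960), which Finesso *et al.* (1996) and Chambaz (2006) applied to the estimation of a finite model order. Exponential tilting of normal quadratic forms is standard (Bercu *et al.*, 1997), as is hiding a signal by spreading it randomly over many coordinates (Ingster & Suslina, 2003). All our results are asymptotic and on the logarithmic scale.

## 2 Probability of undersmoothing for RGCV and modified GCV

The smoothing matrix can be written as $A(\lambda)=U\mathrm{diag}(a_i)U^T$, where $U$ is orthogonal and independent of $\lambda$, $a_i=1/(1+\lambda\tau_i)$, and $\{\tau_i\}$ is nondecreasing. Put $b_i=1-a_i$, $\boldsymbol z=U^T\boldsymbol y/\sigma$ and $\boldsymbol\theta=U^T\boldsymbol f/\sigma$. Theorems 1–3 hold for any smoother of this form that satisfies the following assumptions. In those theorems, $\boldsymbol f$ may depend on $n$.

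**Assumption A1.** The errors are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed.

**Assumption A2.** There are constants $\alpha\in(0,1)$ and $c_\tau>0$ such that $\tau_i\sim c_\tau i^{1/\alpha}$ whenever $i\to\infty$ and $i/n\to0$. Also, $\tau_i=0$ for $i\le m$, and $\tau_i/i^{1/\alpha}$ is bounded away from 0 and $\infty$ for $m<i\le n$, uniformly in $n$.

**Assumption A3.** The level $d=d_n$ satisfies $d\to\infty$ and $d/n\to0$. If $\lambda_d$ is defined by $df(\lambda_d)=d$, then $\|(I-A(\lambda_d))\boldsymbol f\|^2\le C_0\sigma^2d$ for a constant $C_0$.

Let $G_n$ be the empirical distribution function of the design. Call the design *regular* if its spacings are at least a constant times $1/n$ and $\sup|G_n-G|=O(1/n)$, for a distribution function $G\in C^\infty[0,1]$ with $G'>0$.

**Lemma 1** *For smoothing splines with a regular design, assumption A2 holds with $\alpha=1/(2m)$.*

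*Proof.* See the Appendix.

Assumption A3 says that the fit with $d$ degrees of freedom is not grossly oversmoothed. If the squared bias follows a power law in $\lambda$, as in Lukas *et al.* (2012), the bound holds when $d$ is at least a constant times the optimal degrees of freedom $df_0$. Its left-hand side is $o(d)$ when $d/df_0\to\infty$.

Fix $\gamma$ or $\rho$. Throughout, $\hat\lambda$ is a measurable global minimizer of $\overline V$ or of $V_\rho$ over $[0,\infty]$, with the end points included by continuity. For $V_\rho$ with $\rho>1$, the usual constraint $\rho\,df(\lambda)<n$ applies. For RGCV, we define

$$\rho=1+(1-\alpha)(1-\gamma)/(2\gamma),\tag{1}$$

which is the correspondence between the criteria used by Lukas *et al.* (2012).

For $\boldsymbol s\in[1,\infty)^n$, consider a random curve with independent coefficients $\theta_i'\sim N(s_i\theta_i,s_i-1)$. Data from this curve have $z_i\sim N(s_i\theta_i,s_i)$. The Kullback–Leibler divergence of their law from the true law is

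$$K(\boldsymbol s)=\tfrac12\sum\{s_i-1-\log s_i+(s_i-1)^2\theta_i^2\}.$$

In units of $\sigma^2/n$, the average prediction risk for the random curve, plus the extra penalty imposed by the criterion, is

$$F_{\boldsymbol s}=\sum b_i^2\omega_i+\sum a_i^2+2(\rho-1)\sum a_i,\qquad\omega_i=s_i^2\theta_i^2+s_i-1.$$

This is a function of $\lambda\in[0,\infty]$. Define

$$J_n=\inf\{K(\boldsymbol s):F_{\boldsymbol s}\text{ has a global minimizer with }df\ge d\}.\tag{2}$$

For GCV, $J_n$ is therefore the divergence of the nearest such random curve that really needs $d$ degrees of freedom.

**Theorem 1** *Under assumptions A1–A3, $J_n=O(d)$ and*

$$\log P(df(\hat\lambda)\ge d)=-J_n+o(d).$$

*Proof.* See the Appendix.

The problem (2) has a continuum of constraints. For severe undersmoothing, only two of them matter. Let $\mathcal P$ be the set of pairs $p,q\ge0$ for which the cubic

$$x^3+(3-2p-q)x^2+3(1-p)x+1-p=(x+\zeta_1)(x+\zeta_2)(x+\zeta_3)\tag{3}$$

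is positive on $[0,\infty)$. Using principal values of the powers, define

$$\mathcal E(\rho)=\max_{(p,q)\in\mathcal P}\left\{\rho\left(p+\frac{\alpha q}2\right)+\frac{\zeta_1^\alpha+\zeta_2^\alpha+\zeta_3^\alpha-3}{2\alpha}\right\}.\tag{4}$$

**Theorem 2** *Suppose that assumptions A1–A3 hold and $\|(I-A(\lambda_d))\boldsymbol f\|^2=o(d)$. Then the maximum in (4) is attained and is positive, and*

$$P(df(\hat\lambda)\ge d)=\exp\{-\mathcal E(\rho)d+o(d)\}.$$

*Proof.* See the Appendix.

The constant $\mathcal E(\rho)$ does not depend on $f$, $\sigma$ or $G$. Table 1 gives values found by numerical maximization of (4). The exponent of GCV is small, which agrees with the long upper tail of its degrees of freedom in simulations. The range $\gamma\in[0.2,0.4]$ recommended by Lukas *et al.* (2012) multiplies the exponent by a factor between about 4 and 11.

Table 1: Exponent of severe undersmoothing for cubic splines ($\alpha=1/4$)

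| $\gamma$ | 1 | 0.5 | 0.4 | 0.3 | 0.2 |
|---|---|---|---|---|---|
| $\rho$ | 1 | 1.375 | 1.5625 | 1.875 | 2.5 |
| $\mathcal E(\rho)$ | 0.13 | 0.41 | 0.57 | 0.86 | 1.50 |

## 3 Optimality of the exponents for the prediction error

A *selector* $\tilde\lambda$ is any sequence of measurable rules with values in $[0,\infty]$. It may be randomized, and it may use $\sigma$. We write $P_g$ for probability when the true curve is $g$. Errors and risks under $P_g$ are measured from $g$.

**Definition 1** *Let $\mathcal N_n(N)$ be the set of vectors $\boldsymbol g$ such that $\boldsymbol g-\boldsymbol f$ lies in the span of the first $\lfloor Nd\rfloor$ columns of $U$ and $\|\boldsymbol g-\boldsymbol f\|^2\le N\sigma^2d$.*

For splines, we identify $\boldsymbol g$ with the function obtained by adding to $f$ the natural spline that interpolates $\boldsymbol g-\boldsymbol f$. Let $\|\phi\|_{\mathcal W}^2=\int\phi^2dG+\int(\phi^{(m)})^2dx$. The natural spline with values $U\boldsymbol c$ has $\int(\phi^{(m)})^2dx=n^{-1}\sum\tau_ic_i^2$. Hence, for a regular design, lemma 1 and (13) below give

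$$\|g-f\|_{\mathcal W}^2=O(d^{2m+1}/n)\quad\text{uniformly for }g\in\mathcal N_n(N).\tag{5}$$

**Theorem 3** *Under assumptions A1–A3, there is a constant $c>0$, and for each $\epsilon\in(0,1]$ there is a constant $N$, with the following property. Suppose that a selector satisfies*

$$P_f(df(\tilde\lambda)\ge d)\le e^{-\epsilon d}P_f(df(\hat\lambda)\ge d)\tag{6}$$

*along a sequence of sample sizes. Then, along this sequence, there are $g_n\in\mathcal N_n(N)$ such that, with $P_{g_n}$-probability tending to 1,*

$$df(\tilde\lambda)<d<df(\hat\lambda),\qquad T(\hat\lambda)\le N\sigma^2d/n,\qquad T(\tilde\lambda)\ge T(\hat\lambda)+c\epsilon^2\sigma^2d/n.$$

*In particular, $T(\tilde\lambda)\ge(1+c\epsilon^2/N)T(\hat\lambda)$ on this event.*

*Proof.* See the Appendix.

Thus, for every $\gamma$, no selector is both as accurate as RGCV near $f$ and exponentially more stable at $f$. The same holds for modified GCV with every $\rho$.

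The case of GCV has a simple formulation in $\mathcal W$. Say that $\tilde\lambda$ *improves on GCV at* $f\in\mathcal W$ if (6), with $\hat\lambda$ the GCV estimate, holds infinitely often for some $\epsilon>0$ and some levels $d=o(n^{1/(2m+1)})$ satisfying assumption A3.

Such levels exist for every $f\in\mathcal W$. Indeed, the squared bias $n^{-1}\|(I-A(\lambda))\boldsymbol f\|^2$ is at most $\lambda\int(f^{(m)})^2dx$. At these levels it is $O(\lambda^2)$ on the dense set of smooth functions with natural boundary conditions (see section 3 of Lukas *et al.*, 2012), so it is always $o(\lambda)$.

**Corollary 1** *Consider smoothing splines with a regular design, under assumption A1.*

*(a) If $T(\tilde\lambda)/\inf T\to1$ in $P_{g_n}$-probability whenever $g_n\to f$ in $\mathcal W$, then $\tilde\lambda$ does not improve on GCV at $f$.*

*(b) Suppose only that $\tilde\lambda$ is asymptotically optimal at each fixed curve in $\mathcal W$ that is not a polynomial of degree less than $m$. Then the curves at which it improves on GCV form a set of first category in $\mathcal W$.*

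*Proof.* Part (a) follows from theorem 3, because $g_n\to f$ by (5).

For (b), let $\mathcal F_{kl}$ be the set of $f$ for which

$$P_f\{T(\tilde\lambda)\le(1+1/k)\inf T\}\ge1/2\quad\text{for all }n\ge l.$$

For fixed data, the inequality inside the braces defines a closed set of curves. Also, $P_f$ is continuous in total variation. By Fatou's lemma, $\mathcal F_{kl}$ is closed.

For each $k$, these sets cover a dense open subset of $\mathcal W$. By Baire's theorem, the union $\mathcal O_k$ of their interiors is dense. If $\tilde\lambda$ improved on GCV at some $f\in\bigcap_k\mathcal O_k$, take $1/k<c\epsilon^2/N$. The curves $g_n$ of theorem 3 would eventually lie in a single set $\mathcal F_{kl}$, contradicting that theorem. This completes the proof.

## 4 Undersmoothing by selectors that are optimal for the Sobolev risk

Let $W(\lambda)=\|f_\lambda-f\|_{\mathcal W}^2$, and let $EW(\tilde\lambda)$ denote the risk function evaluated at $\tilde\lambda$. For a class of curves with power law bias, Lukas *et al.* (2012) showed that this risk favours more smoothing than the prediction risk. They also showed that RGCV is asymptotically optimal for it when $\gamma$ is matched to the power.

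One might hope that a selector designed for the Sobolev risk would therefore be optimal and also more stable than GCV. The next result rules this out in the locally uniform sense. Note that the variance part of $EW(\lambda_d)$ is of order $d^{2m+1}/n$.

**Theorem 4** *Consider smoothing splines with a regular design, under assumption A1. Let $f\in\mathcal W$, $d\to\infty$, $d/n\to0$ and $EW(\lambda_d)=O(d^{2m+1}/n)$. There is a constant $c>0$, and for each $\epsilon\in(0,1]$ there is a constant $N$, with the following property. If $P_f(df(\tilde\lambda)\ge d)\le e^{-\epsilon d}$ along a sequence of sample sizes, then, along this sequence, there are $g_n\in\mathcal N_n(N)$ with*

$$P_{g_n}\{EW(\tilde\lambda)\ge(1+c\epsilon^{2m})\inf EW\}\to1.$$

*Proof.* See the Appendix.

Combining this with (5) gives the following corollary.

**Corollary 2** *In the setting of theorem 4, let $d=o(n^{1/(2m+1)})$. If $EW(\tilde\lambda)/\inf EW\to1$ in $P_{g_n}$-probability whenever $g_n\to f$ in $\mathcal W$, then*

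$$P_f(df(\tilde\lambda)\ge d)=e^{-o(d)}.$$

At levels where theorem 2 also applies, such a selector undersmooths exponentially more often than GCV. We do not prove that the power $\epsilon^{2m}$ in theorem 4 is sharp.

## 5 Appendix

### Notation and basic estimates

We use $t=1/\lambda$ as the argument of $a_i$, $b_i$ and $F_{\boldsymbol s}$, and put $\hat t=1/\hat\lambda$. A dot denotes differentiation with respect to $\log t$, so $\dot a_i=a_ib_i=-\dot b_i$. Write $\boldsymbol z=\boldsymbol\theta+\boldsymbol\xi$, where $\boldsymbol\xi\sim N(0,I)$, and define

$$D=\sum a_i,\quad v=\sum a_i^2,\quad B=\sum b_i^2\theta_i^2,\quad r=\sum b_i^2z_i^2,\quad L=\sum(a_i\xi_i-b_i\theta_i)^2.$$

Then $L=nT/\sigma^2$ and $EL=R:=B+v$. Let $t_x$ solve $D(t_x)=x$, so that assumption A3 reads $B(t_d)\le C_0d$. Positive constants $c$ and $C$ may change from line to line, and $n$ is always taken sufficiently large.

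By assumption A2, $D(t)\asymp v(t)\asymp\min(t^\alpha,n)$ for $t\ge1$. Hence $t_{Md}\asymp d^{1/\alpha}$ for fixed $M$, and $b_i(t_d)\ge c$ for $i>d$.

Suppose that $t\to\infty$ with $t^\alpha=o(n)$. If $\phi$ is continuous on $[0,\infty)$ and $|\phi(x)|\le C/(1+x)$, dominated convergence gives

$$\sum\phi(\tau_i/t)=D(t)\left\{\int_0^\infty\phi\,d\nu+o(1)\right\},\qquad d\nu=\frac{\sin\pi\alpha}\pi x^{\alpha-1}dx.\tag{7}$$

With $a(x)=1/(1+x)$ and $b=1-a$, the $\nu$-integrals of $a$, $a^2$ and $ab$ are $1$, $1-\alpha$ and $\alpha$.

The estimate $\hat t$ minimizes $r\Gamma$, where $\Gamma=\{1+(1-\gamma)v/(\gamma n)\}(1-D/n)^{-2}$ for RGCV and $\Gamma=(1-\rho D/n)^{-2}$ for modified GCV. In both cases $\Gamma$ is increasing and $\Gamma\ge(1-D/n)^{-2}$. By (1) and (7), for fixed $M$,

$$n\log\Gamma(t)=2\rho D(t)+o(d)\quad\text{uniformly for }t\le t_{Md}.\tag{8}$$

The cumulant generating function of $z_i^2$ is

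$$\Lambda_i(x)=-\tfrac12\log(1-2x)+x\theta_i^2/(1-2x),\qquad x<1/2.$$

Let $\Lambda_i^*$ be its Legendre transform. Each $u_i\ge Ez_i^2$ equals $\omega_i+1$ for a unique $s_i\ge1$, and $\Lambda_i'(x)=u_i$ when $1-2x=1/s_i$. Substitution gives

$$\sum\Lambda_i^*(u_i)=K(\boldsymbol s),\qquad\sum b_i^2u_i+2\rho D=F_{\boldsymbol s}+n.\tag{9}$$

Put $\chi_i=s_i-1-\log s_i$. Since $\chi_i\ge(s_i-1)^2/(2s_i)$, we have

$$s_i-1\le2\chi_i+(2\chi_i)^{1/2}.\tag{10}$$

Also, $s_i^2\theta_i^2\le2\theta_i^2+2(s_i-1)^2\theta_i^2$. Therefore, if $0\le w_i\le\bar w\,b_i^2(t_d)$ for all $i$, then

$$\sum w_i\omega_i\le\bar w\{2B(t_d)+4K(\boldsymbol s)\}+2\left\{K(\boldsymbol s)\sum w_i^2\right\}^{1/2}.\tag{11}$$

Finally, suppose that, under a law $Q$, the variable $\log(dQ/dP_f)$ has mean at most $k_n$ and variance $o(d^2)$. By Chebyshev's inequality, it is at most $k_n+o(d)$ with $Q$-probability tending to 1. Hence, for all events $\mathcal A$,

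$$P_f(\mathcal A)\ge e^{-k_n-o(d)}\{Q(\mathcal A)-o(1)\}.\tag{12}$$

### Proof of lemma 1

A regular design is quasi-uniform. For such designs, the bounds $ci^{2m}\le\tau_i\le Ci^{2m}$, $m<i\le n$, are proved by Utreras (1988).

For $\phi\in\mathcal W$ and $0<\lambda\le1$, integration by parts and the Sobolev interpolation inequality give

$$\left|\int\phi^2d(G_n-G)\right|\le\frac Cn\int|\phi\phi'|dx\le\frac C{n\lambda^{1/(2m)}}\left\{\int\phi^2dG+\lambda\int(\phi^{(m)})^2dx\right\}.\tag{13}$$

The numbers $(1+\lambda\tau_i)^{-1}$ are the max–min values of the quotient

$$\int\phi^2dG_n\Big/\left\{\int\phi^2dG_n+\lambda\int(\phi^{(m)})^2dx\right\}.$$

With $G$ in place of $G_n$, the values are $(1+\lambda\tau_i^\infty)^{-1}$, where $\tau_i^\infty\sim c_\tau i^{2m}$ by the classical eigenvalue asymptotics for ordinary differential operators (see Speckman, 1985). Take $\lambda=i^{-2m}$ with $i=o(n)$. By (13), the two quotients differ uniformly by $O(i/n)$. Thus $\tau_i\sim\tau_i^\infty$ when $i\to\infty$ and $i/n\to0$.

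### Four auxiliary lemmas

The first lemma disposes of very large degrees of freedom, up to and including interpolation.

**Lemma 2** *There is $c>0$ such that, for each sufficiently large fixed $M$, we have $P(D(\hat t)\ge Md)\le e^{-cMd}$ for large $n$, uniformly over $\boldsymbol\theta$ with $B(t_d)\le C_0d$.*

*Proof.* Let $\beta_i=nb_i/\sum_jb_j$, extended to $t=\infty$ by continuity. Then $r\Gamma\ge\sum\beta_i^2z_i^2$ and $\sum\beta_i=n$. We first show that, for $t\ge t_d$,

$$\max\beta_i\le C,\qquad cD\le\sum(\beta_i-1)^2\le CD.\tag{14}$$

The first bound holds because $\beta_i\le2\tau_n/\tau_{\lceil n/2\rceil}$. It gives the last bound when $D>n/2$. When $D\le n/2$, use $\beta_i-1=(D/n-a_i)/(1-D/n)$. For the lower bound, let $j=\lfloor\min(t^\alpha,n/2)\rfloor\asymp D$. Then

$$\beta_i\le2b_i/b_j\le2(\tau_i/\tau_j)(1+\tau_j/t)\le C(i/j)^{1/\alpha},$$

which is at most $1/2$ for $i\le cj$. This proves (14).

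For $i>m$, we have

$$\dot\beta_i/\beta_i=\sum_ja_jb_j\Big/\sum_jb_j-a_i\le\min(D/n,\tau_n/t).$$

Fix a small $\delta>0$. Form a grid from the points $t_{Md}e^{j\delta}$, $j\ge0$, up to the first one that exceeds $\tau_n/\delta$, and add the point $\infty$. On a cell with right end point $t$, each $\beta_i$ is at least $\beta_i(t)e^{-\delta D(t)/n}$. If $\hat t$ lies in this cell, comparison with $t_d$ gives $\sum w_iz_i^2\le0$, where

$$w_i=e^{-2\delta D(t)/n}\beta_i^2(t)-\Gamma(t_d)b_i^2(t_d).$$

Now use (14), $\Gamma(t_d)=1+O(d/n)$ and $1-b_i^2\le2a_i$. For small $\delta$ and large $M$, they give

$$\sum w_i\ge cD(t),\quad\sum w_i^2\le CD(t),\quad\max|w_i|\le C,\quad\sum w_i^-\theta_i^2\le2C_0d,$$

where $w_i^-$ is the negative part. For a small constant $x>0$ and large $M$, it follows that

$$\log P\left(\sum w_iz_i^2\le0\right)\le\sum\Lambda_i(-xw_i)\le-x\sum w_i+2x^2\sum w_i^2+4xC_0d\le-cD(t).$$

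Since $D(t)\asymp\min(t^\alpha,n)$, and only a bounded number of grid points have $t^\alpha\ge n$, summing over the grid proves the lemma.

The next lemma is a form of the consistency result of Li (1986).

**Lemma 3** *For fixed $M$, uniformly in $\boldsymbol\theta$ and in $t\le t_{Md}$,*

$$L=R+o_P(R+d),\qquad r\Gamma=\|\boldsymbol\xi\|^2+R+2(\rho-1)D+o_P(R+d).$$

*Proof.* The sums $\sum a_i\xi_i^2$ and $\sum a_i^2\xi_i^2$ are monotone in $t$, and their means $D$ and $v$ and their variances are $O(d)$. Chebyshev's inequality on a finite grid shows that they differ from their means by $o_P(d)$ uniformly.

Let $X$ be $\sum b_i\theta_i\xi_i$ or $\sum a_ib_i\theta_i\xi_i$. This normal process vanishes at $t=\infty$ and satisfies $E(X(t)-X(t'))^2\le|B(t)-B(t')|$. The Sudakov–Fernique comparison with Brownian motion gives $E\sup_{B(t)\le x}|X(t)|\le2\sqrt x$. Summing over $x=2^jd$ yields $E\sup|X|/(B+d)=O(d^{-1/2})$.

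The result now follows from (8), $\|\boldsymbol\xi\|^2/n\to1$ in probability, and the identities

$$L=B+\sum a_i^2\xi_i^2-2\sum a_ib_i\theta_i\xi_i,\qquad r=\|\boldsymbol\xi\|^2+L-2\sum a_i\xi_i^2+2\sum b_i\theta_i\xi_i.$$

This completes the proof.

For fixed $M\ge1$, call $\boldsymbol s$ *$\delta$-feasible* if there is $t\in[t_d,t_{Md}]$ such that $F_{\boldsymbol s}(t')\ge F_{\boldsymbol s}(t)-\delta d$ for all $t'\le t$. The next lemma turns this approximate inequality into a strict one at small cost.

**Lemma 4** *Fix $M$ and $C_1$. There is $c>0$ such that, for each $\epsilon\in(0,1]$, there are $\delta>0$ and $N$ with the following property. If $\boldsymbol s$ is $\delta$-feasible and $K(\boldsymbol s)\le C_1d$, then there are $\boldsymbol s'\in[1,\infty)^n$ and $t^*\le et_{Md}$ such that $K(\boldsymbol s')\le K(\boldsymbol s)+\epsilon d$, $s_i'=1$ for $i>Nd$, and*

$$F_{\boldsymbol s'}(t')\ge F_{\boldsymbol s'}(t^*)+c\epsilon^2d\quad\text{for all }t'\le t_d.$$

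*In particular, $J_n\le K(\boldsymbol s)+\epsilon d$.*

*Proof.* Add $x\in(0,1]$ to $s_i$ for $d<i\le2d$. This increases $K$ by at most

$$\frac x2\sum_{d<i\le2d}\{1+(s_i-1)^2\theta_i^2+2\theta_i^2\}\le Cxd,$$

because $\sum_{i>d}\theta_i^2\le CB(t_d)$. Take $x=\epsilon/C$, with $C\ge1$. Each affected $\omega_i$ increases by at least $x$. Hence $F_{\boldsymbol s}$ is replaced by $F_{\boldsymbol s}+\Delta$, where $\Delta$ is decreasing and $-\dot\Delta\ge c_2\epsilon d$ on $[t_d,et_{Md}]$ for a constant $c_2>0$.

Next, $|\ddot F_{\boldsymbol s}|\le4\sum a_ib_i^2\omega_i+CD$. By (11), this is at most $C_2d$ on $[t_d/e,et_{Md}]$, where we may take $C_2\ge c_2$. Let $t$ be the point in the definition of $\delta$-feasibility. Put $h=c_2\epsilon/(2C_2)$ and $t^*=te^h$. Then

$$F_{\boldsymbol s}(t^*)\le2F_{\boldsymbol s}(t)-F_{\boldsymbol s}(te^{-h})+C_2h^2d\le F_{\boldsymbol s}(t)+(\delta+C_2h^2)d.$$

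For all $t'\le t$, therefore,

$$(F_{\boldsymbol s}+\Delta)(t')-(F_{\boldsymbol s}+\Delta)(t^*)\ge(c_2\epsilon h-C_2h^2-2\delta)d=2c\epsilon^2d,$$

on taking $c=c_2^2/(16C_2)$ and $\delta=c\epsilon^2$.

Finally, reset $s_i$ to 1 for $i>Nd$, where $N\ge2$. This does not increase $K$. It reduces the last difference by at most $\sum_{i>Nd}2a_i(t^*)\omega_i$. By assumption A2, both $\max_{i>Nd}a_i(t^*)$ and $d^{-1}\sum_{i>Nd}a_i^2(t^*)$ tend to 0 as $N\to\infty$, uniformly in $n$. By (11), the reduction is at most $c\epsilon^2d$ for large $N$. This completes the proof.

**Lemma 5** *Let $N$ and $\eta>0$ be fixed. Suppose that $K(\boldsymbol s)=O(d)$, $s_i=1$ for $i>Nd$, $t^*=O(t_d)$, and $F_{\boldsymbol s}(t)\ge F_{\boldsymbol s}(t^*)+\eta d$ for all $t\le t_d$. Then there are a constant $N'$ and a random curve $\boldsymbol g$ such that, for data generated from $\boldsymbol g$, with probability tending to 1,*

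$$\boldsymbol g\in\mathcal N_n(N'),\quad D(\hat t)>d,\quad L(\hat t)\le N'd,\quad\inf_{t\le t_d}L(t)\ge L(\hat t)+\eta d/2.\tag{15}$$

*The marginal law $Q$ of the data satisfies (12) with $k_n=K(\boldsymbol s)+o(d)$.*

*Proof.* Let $\boldsymbol g=\sigma U\boldsymbol\theta'$, with independent coefficients defined as follows. If $s_i\le\sqrt d$, take $\theta_i'\sim N(s_i\theta_i,s_i-1)$. Otherwise, take $\theta_i'=\pm\sqrt{\omega_i}$, with the sign of $\theta_i$ (either sign if $\theta_i=0$). In both cases $E\theta_i'^2=\omega_i$.

In the second case, $(\theta_i'-\theta_i)^2\le(s_i-1)^2\theta_i^2+s_i-1$. So the divergence of $Q$ from $P_f$ is at most

$$K(\boldsymbol s)+\tfrac12\sum_{s_i>\sqrt d}\log s_i=K(\boldsymbol s)+o(d),$$

where we used $\log s_i=o(\chi_i)$ uniformly for these indices.

The log likelihood ratio of $N(\mu,s)$ to $N(\theta,1)$ has variance $(s-1)^2/2+s(\mu-\theta)^2$ under the first law. For $s\ge1$, this is at most $2s$ times its mean. Every coordinate has $Q$-variance at most $\sqrt d$, so the variance of $\log(dQ/dP_f)$ is $O(d^{3/2})$. This proves the last assertion.

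By (10), $\sum(s_i-1)=O(d)$. Hence $\|\boldsymbol\theta'-\boldsymbol\theta\|^2$ has mean $O(d)$ and variance $O(d^{3/2})$, which gives the first part of (15). Since $t^*>t_d$, we also get $F_{\boldsymbol s}(t^*)=O(d)$.

The sum $\sum b_i^2\theta_i'^2$ is monotone in $t$. Its mean is $\bar B=\sum b_i^2\omega_i$ and its variance is at most $4\sqrt d\,\bar B$. For fixed $x>0$, apply Chebyshev's inequality at $t=0$ and at the points where $\bar B+d=(1+x)^jd$. The total probability of a deviation exceeding $x(\bar B+d)$ is $O(d^{-1/2})$. By monotonicity, the sum is $\bar B+o_P(\bar B+d)$ uniformly in $t$.

Now apply lemmas 2 and 3 conditionally on $\boldsymbol g\in\mathcal N_n(N')$, for which the bias bound in assumption A3 holds with a larger constant. For a large $M'$, we have $\hat t,t^*\le t_{M'd}$ with probability tending to 1. Uniformly on $[0,t_{M'd}]$,

$$r\Gamma-\|\boldsymbol\xi\|^2=F_{\boldsymbol s}+o_P(F_{\boldsymbol s}+d),\qquad L=F_{\boldsymbol s}-2(\rho-1)D+o_P(F_{\boldsymbol s}+d).$$

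The first relation gives $F_{\boldsymbol s}(\hat t)\le F_{\boldsymbol s}(t^*)+o_P(d)$, so $\hat t>t_d$ with probability tending to 1. As $D$ is increasing and $\rho\ge1$, the second relation then gives $\inf_{t\le t_d}L(t)\ge L(\hat t)+\eta d-o_P(d)$ and $L(\hat t)\le F_{\boldsymbol s}(t^*)+o_P(d)$. Enlarging $N'$ proves (15).

### Proof of theorem 1

Take $s_i$ equal to a large constant $S$ for $d<i\le2d$, and equal to 1 otherwise. For $t\le t_d$,

$$F_{\boldsymbol s}(t)-F_{\boldsymbol s}(2t_d)\ge c(S-1)d-Cd>0.$$

Also, $K(\boldsymbol s)=O(d)$. Hence $J_n\le(C_1-1)d$ for some $C_1$.

Suppose that $K(\boldsymbol s)\le C_1d$ and that $t\ge t_d$ minimizes $F_{\boldsymbol s}$. Apply (11) with $w_i=b_i^2(t_d)-b_i^2(t)\le2a_i(t)$ to get

$$v(t)-v(t_d)\le\sum w_i\omega_i\le Cd+C\{d\,v(t)\}^{1/2}.$$

Thus $D(t)\le Md$ for a constant $M$, and $\boldsymbol s$ is 0-feasible. Enlarge $M$ so that $cM>C_1$ in lemma 2. Fix $\epsilon\in(0,1]$, and take $\delta$ from lemma 4.

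*Lower bound.* Choose $\boldsymbol s$ in (2) with $K(\boldsymbol s)\le J_n+1$. Apply lemma 4, and then apply lemma 5 to $\boldsymbol s'$. Since $Q(D(\hat t)\ge d)\to1$, (12) gives

$$\log P(D(\hat t)\ge d)\ge-J_n-\epsilon d-o(d).$$

*Upper bound.* By lemma 2, it suffices to consider $\hat t\in[t_d,t_{Md}]$. For fixed $x>0$, all but $O(d)$ of the numbers $b_i^2(t_{Md})$ exceed $1-x/2$. The chi-squared tail bound then shows that $r(t_{Md})\ge(1-x)n$ outside an event of probability $e^{-cn}$, which is negligible as $d=o(n)$.

Off this event, and for small enough $x$, minimality of $\hat t$ and (8) imply that, for $t'\le\hat t$,

$$r(t')-r(\hat t)\ge r(\hat t)\log\{\Gamma(\hat t)/\Gamma(t')\}\ge2\rho\{D(\hat t)-D(t')\}-\delta d/2.$$

Divide $[t_d,t_{Md}]$ into a bounded number of cells on which $D$ varies by at most $\delta d/(4\rho)$. Suppose that $\hat t$ lies in the cell with right end point $t$. Since $r$ is decreasing, the vector $(z_i^2)$ belongs to

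$$\mathcal K=\left\{\boldsymbol u:\sum\{b_i^2(t')-b_i^2(t)\}u_i\ge2\rho\{D(t)-D(t')\}-\delta d\ \text{ for all }t'\le t\right\}.$$

This set is closed and convex, so

$$\log P\{(z_i^2)\in\mathcal K\}\le-\inf_{\boldsymbol u\in\mathcal K}\sum\Lambda_i^*(u_i).$$

For compact convex sets, this is Chernoff's inequality followed by the minimax theorem. The closed case follows by taking an increasing union.

The coefficients that define $\mathcal K$ are nonnegative. Raising any $u_i<Ez_i^2$ to $Ez_i^2$ therefore keeps $\boldsymbol u$ in $\mathcal K$ and reduces $\Lambda_i^*$ to 0. By (9), the infimum is thus an infimum of $K(\boldsymbol s)$ over certain $\delta$-feasible vectors. By lemma 4 and the bound $J_n\le C_1d$, it is at least $J_n-\epsilon d$. Summing over the cells gives

$$\log P(D(\hat t)\ge d)\le-J_n+\epsilon d+o(d).$$

Since $\epsilon$ is arbitrary, the theorem follows.

### Proof of theorem 2

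*The limiting problem.* Let $\psi=p(1-b^2)+qab^2$, a function of $x\ge0$. The cubic (3) equals $(1+x)^3(1-\psi(x))$. For $\zeta\notin(-\infty,0]$, integrating $\int(x+\zeta)^{-1}d\nu=\zeta^{\alpha-1}$ with respect to $\zeta$ gives

$$\int\log\frac{x+\zeta}{x+1}\,d\nu=\frac{\zeta^\alpha-1}\alpha.$$

So the function maximized in (4) is

$$\Phi(p,q)=\rho(p+\alpha q/2)+\tfrac12\int\log(1-\psi)\,d\nu.$$

It is concave, and it is upper semicontinuous on the compact closure of $\mathcal P$.

At a point of the closure outside $\mathcal P$, the cubic has a zero of order at least 2 in $[0,\infty)$. Then $\int\psi/(1-\psi)\,d\nu=\infty$, so the derivative of $\Phi$ along the ray from the origin tends to $-\infty$ there. The maximum is therefore attained in $\mathcal P$. It is positive, because $\Phi(0,0)=0$ and $\partial_p\Phi(0,0)=\rho-(1+\alpha)/2>0$.

Fix a maximizer and put $\bar s=1/(1-\psi)$, which is bounded. The conditions $\partial_p\Phi\le0$, $\partial_q\Phi\le0$ and $p\,\partial_p\Phi+q\,\partial_q\Phi=0$ give

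$$\int(1-b^2)\bar s\,d\nu\ge2\rho,\qquad\int ab^2\bar s\,d\nu\ge\rho\alpha,\qquad\tfrac12\int(\bar s-1-\log\bar s)\,d\nu=\mathcal E(\rho).\tag{16}$$

Define the continuous function

$$H(\ell)=2\rho\ell^\alpha-\int\{1-b^2(x/\ell)\}\bar s(x)\,d\nu(x),\qquad H(0)=0.$$

We claim that

$$H(\ell)\ge H(1)\quad\text{for }0\le\ell\le1.\tag{17}$$

Differentiation and a change of variable give

$$H'(\ell)=2\ell^{\alpha-1}\{\rho\alpha-Y(\ell)\},\qquad Y(\ell)=\int a(x)b^2(x)\bar s(\ell x)\,d\nu(x).$$

Since $d\psi/db=b\{2(q-p)-3qb\}$, the derivative of $\bar s$ changes sign at most once, from positive to negative. The kernel $a(x)b^2(x)x^\alpha$ is log-concave in $\log x$, and convolution with a log-concave kernel preserves this sign pattern (Karlin, 1968). Hence $Y$ is unimodal, and $\{\ell:H'(\ell)\le0\}$ is an interval.

By (16), this interval contains 1, so the minimum of $H$ on $[0,1]$ is at an end point. Also by (16), $H(1)\le0=H(0)$. This proves (17).

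*Upper bound for $J_n$.* Since $B(\ell t)\le\ell^{-2}B(t)$ for $\ell\le1$, we can choose $\ell_n\to0$ with $B(\ell_nt_d)=o(d)$. Put $s_i=\bar s(\tau_i/t_d)$ if $\tau_i\ge\ell_nt_d$, and $s_i=1$ for the remaining $o(d)$ indices. Then $\sum(s_i-1)^2\theta_i^2\le CB(\ell_nt_d)=o(d)$. So (7) and (16) give $K(\boldsymbol s)=\mathcal E(\rho)d+o(d)$.

For $0\le\ell\le1$, (9) and $u_i\ge s_i$ imply

$$F_{\boldsymbol s}(\ell t_d)-F_{\boldsymbol s}(t_d)\ge\sum\{b_i^2(\ell t_d)-b_i^2(t_d)\}s_i+2\rho\{D(\ell t_d)-d\}.$$

By (7), the right-hand side is $d\{H(\ell)-H(1)\}+o(d)$. The convergence is uniform, because each of its two terms is monotone in $\ell$ and has a continuous limit. By (17), $\boldsymbol s$ is eventually $\delta$-feasible for every $\delta>0$. Lemma 4 then gives $\limsup J_n/d\le\mathcal E(\rho)$.

*Lower bound for $J_n$.* Choose $\boldsymbol s$ in (2) with $K(\boldsymbol s)\le J_n+1$, and let $t\ge t_d$ minimize $F_{\boldsymbol s}$. As shown in the proof of theorem 1, $t\le t_{Md}$. With $u_i=\omega_i+1$, the relations $F_{\boldsymbol s}(\ell_nt)\ge F_{\boldsymbol s}(t)$ and $\dot F_{\boldsymbol s}(t)=0$ give

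$$\sum\{b_i^2(\ell_nt)-b_i^2(t)\}u_i\ge2\rho D(t)-o(d),\qquad\sum a_i(t)b_i^2(t)u_i=\rho\alpha D(t)+o(d).$$

Let $\psi_i=p\{b_i^2(\ell_nt)-b_i^2(t)\}+qa_i(t)b_i^2(t)$. Then $0\le\psi_i\le\psi(\tau_i/t)\le\sup\psi<1$, and $\sum\psi_i\theta_i^2\le(p+q)B(\ell_nt_d)=o(d)$. By (9) and (7),

$$K(\boldsymbol s)\ge\sum\{\psi_iu_i/2-\Lambda_i(\psi_i/2)\}\ge\Phi(p,q)D(t)-o(d)\ge\mathcal E(\rho)d-o(d).$$

Thus $J_n/d\to\mathcal E(\rho)$, and the result follows from theorem 1.

### Proof of theorem 3

Take $M$ and $C_1$ from the proof of theorem 1; they do not depend on $\epsilon$. Choose $\boldsymbol s$ in (2) with $K(\boldsymbol s)\le J_n+1$, and apply lemma 4 with $\epsilon/2$. This gives $\boldsymbol s'$ with $K(\boldsymbol s')\le J_n+1+\epsilon d/2$, to which lemma 5 applies with $\eta=c\epsilon^2/4$. By (6) and theorem 1,

$$P_f(df(\tilde\lambda)\ge d)\le\exp\{-K(\boldsymbol s')-\epsilon d/2+o(d)\}.$$

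Then (12) forces $Q(df(\tilde\lambda)\ge d)\to0$.

Under the joint law of the curve and the data, (15) and $df(\tilde\lambda)<d$ therefore hold together with probability tending to 1. By Fubini's theorem, there are fixed $\boldsymbol g_n\in\mathcal N_n(N')$ for which the conditional probability of this event tends to 1. Since $T=\sigma^2L/n$, this is the assertion.

### Proof of theorem 4

Let $f_{\rm int}$ be the natural spline interpolating $f$, and let $\Omega=n\sigma^{-2}\int(f^{(m)}-f_{\rm int}^{(m)})^2dx$. The function $f^{(m)}-f_{\rm int}^{(m)}$ is orthogonal to the $m$th derivative of every natural spline with the same knots (see lemma 1 of Lukas *et al.*, 2012). Adding such a spline to $f$ does not change $\Omega$. Using also (13) with $\lambda=1$, we obtain, for $g\in\mathcal N_n(N)$ with coefficients $\boldsymbol\theta'$,

$$nEW/\sigma^2=(1+O(1/n))R_W,\qquad R_W(t)=\sum(1+\tau_i)(b_i^2\theta_i'^2+a_i^2)+\Omega,$$

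uniformly in $t$.

Let $M=M_0/\epsilon$, where the constant $M_0\ge100$ is so large that $\tau_i\ge8t_d$ for $i>M_0d$. Obtain $\boldsymbol\theta'$ from $\boldsymbol\theta$ by adding independent $N(0,14/M)$ variables on the block $Md<i\le2Md$.

For the marginal law $Q$ of the data, $\log(dQ/dP_f)$ has variance $O(d)$ and mean at most $(Md+1)(14/M)^2/4\le\epsilon d/2$. By (12), $Q(df(\tilde\lambda)\ge d)\to0$.

With probability tending to 1, $\|\boldsymbol\theta'-\boldsymbol\theta\|^2\le28d$ and the sum of $\theta_i'^2$ over the block is at least $7d$. On this event, $g\in\mathcal N_n(2M)$. For $i$ in the block,

$$\tau_i\{b_i^2(t_d)-b_i^2(2t_d)\}\ge2t_d\{\tau_i/(\tau_i+2t_d)\}^3\ge t_d.$$

Also, $\sum(1+\tau_i)a_i^2(2t_d)\le(1+2t_d)D(2t_d)\le6t_dd$. Since every bias term is nonincreasing in $t$, it follows that

$$R_W(t)\ge R_W(2t_d)+t_dd\quad\text{for all }t\le t_d.$$

Finally, $t_dd\asymp d^{2m+1}$, and $\tau_i\le CM^{2m}t_d$ on the block. The hypothesis on $EW(\lambda_d)$ therefore gives $R_W(2t_d)\le CM^{2m}t_dd$, with $C$ independent of $\epsilon$. Hence $df(\tilde\lambda)<d$ implies $EW(\tilde\lambda)\ge(1+c\epsilon^{2m})\inf EW$ on the event above. Fubini's theorem provides the curves $g_n$, which completes the proof.
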